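# A Random Dictatorship Theorem for Ordinal Mechanisms with Indifferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize all strategyproof and ex post efficient random mechanisms on the full domain of weak preferences, for any number of agents and any finite set of at least three alternatives. Strategyproofness is meant in the sense of stochastic dominance. A mechanism has both properties if and only if each agent can regard it as a lottery over serial dictatorships in which her report does not affect who precedes her. Different agents may need different lotteries. We also give a normal form, consisting of a random sequence of dictators, votes between two alternatives, and probability trades to which the trading agents are indifferent. As consequences, we obtain an axiomatization of random serial dictatorship in voting, and we show that on this domain no strategyproof mechanism improves on a strategyproof and ex post efficient one in the sense of stochastic dominance.

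**JEL:** D71, D82

## 1 Introduction

Which voting mechanisms make truthful reporting a dominant strategy and never select a Pareto dominated alternative? For strict preferences over three or more alternatives, Gibbard (1977) showed that the answer is the random dictatorships: one agent is drawn from a fixed lottery, and her favorite is selected. Once agents may be indifferent, a dictator need not have a unique favorite, and this description is no longer complete. There are two obstacles to completing it.

First, the known extensions give only necessary conditions. Working with cardinal reports, Hylland (1980) and Nandeibam (2013) obtain *weak* random dictatorships, in which each agent's share of the probability goes to her top alternatives. This leaves open how the shares may be divided. Later work on weak preferences has mainly produced impossibility theorems for stronger notions of efficiency (e.g., Brandl, Brandt and Suksompong, 2016), and the recent generalization of Gibbard's theorems by Farace (2026) concerns strict preferences.

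Second, the natural conjecture is false. Successive dictators and votes between two alternatives are familiar from deterministic voting on the full domain (Larsson and Svensson, 2006). One might expect every strategyproof and ex post efficient mechanism to be a mixture of such rules. Example 1 below shows otherwise. Gaurav, Picot and Sen (2017) found a failure of this kind on the dichotomous domain.

In this paper, we characterize the strategyproof and ex post efficient mechanisms on the full domain of weak preferences over at least three alternatives, with no further axioms (Theorem 1). To our knowledge, this is the first such characterization. The starting point is the decomposition of Mennle and Seuken (2020), which describes how a strategyproof mechanism may react when one agent splits one indifference class. We apply their axioms to all agents with indifferences simultaneously, and we apply Gibbard's theorem within the sets of alternatives that these agents cannot distinguish.

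The characterization has three main consequences. Every such mechanism selects only alternatives that some serial dictatorship could select. A pointwise strengthening of the invariance axioms, together with anonymity and independence of duplicates, singles out random serial dictatorship among these mechanisms, up to ties shared by all agents. Finally, none of these mechanisms can be improved in the sense of stochastic dominance without losing strategyproofness.

## 2 Model

Let $N$ be a set of $n\ge1$ agents and $M$ a finite set of $m\ge3$ alternatives. Each agent $i$ reports a weak order $R_i\in\mathcal R$ on $M$, whose indifference classes we call *classes*. We write $L_i$ for strict orders, and $L_i$ *refines* $R_i$ if it arises from $R_i$ by breaking all ties. For $x\in\mathbb R^M$ and $B\subseteq M$, let $x_B=\sum_{b\in B}x_b$, and let $x|_B$ be the restriction of $x$ to $B$. Unit vectors are denoted by $e$.

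A *mechanism* is a map $\varphi:\mathcal R^N\to\Delta(M)$. A lottery $x$ *stochastically dominates* $y$ at $R_i$ if $x_U\ge y_U$ for every upper contour set $U$ of $R_i$. The mechanism is *strategyproof* if $\varphi(R)$ always stochastically dominates $\varphi(R_i',R_{-i})$ at $R_i$. It is *(ex post) efficient* if $\varphi_a(R)=0$ whenever some alternative is weakly preferred to $a$ by all agents and strictly by at least one.

A *separation* is a pair of profiles $(R,R')$ that differ only in that one agent $i$ splits a class $K$ of $R_i$ into an upper class $A$ and a lower class $C$. A map $F:\mathcal R^N\to\mathbb R^M$ is *invariant* if $F_K(R)=F_K(L_i,R_{-i})$ for every profile $R$, agent $i$, class $K$ of $R_i$, and refinement $L_i$ of $R_i$. For mechanisms, this is equivalent to separation upper and lower invariance, because every refinement is reached by separations and the two orders in a separation have a common refinement. We use two known results.

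**Decomposition theorem** (Mennle and Seuken, 2020, Theorem 1 and Remark 2). *A mechanism is strategyproof if and only if it is invariant and satisfies $\varphi_C(R')\le\varphi_C(R)$ for every separation.*

**Gibbard's theorem** (Gibbard, 1977, Corollary 1). *On the domain of all strict profiles over at least three alternatives, every strategyproof and efficient mechanism selects the favorite of an agent who is drawn from a fixed lottery.*

An agent *picks* from a shortlist $B$ by replacing it with the set $\max(R_i,B)$ of her best alternatives in $B$. Fix the reports $R_S$ of a coalition $S$.

- A *cell* of $R_S$ is a maximal set on which every member of $S$ is indifferent.
- A set is *reachable* for $R_S$ if it results from $M$ by a possibly empty sequence of picks by members of $S$.
- If all members pick in the order $\sigma$, the result $o(\sigma)$ is a *serial outcome* of $R_S$.

An alternative is *serial* at $R$ if it lies in a serial outcome of the full profile $R$. Serial alternatives are Pareto undominated. *Random serial dictatorship* (RSD) draws an ordering $\sigma$ of $N$ uniformly and then an alternative uniformly from $o(\sigma)$.

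We need two elementary facts.

**(F1)** A reachable set is a cell of the agents who picked, and hence a union of cells of $R_S$. The serial outcomes are exactly the reachable cells of $R_S$.

**(F2)** If two reachable sets meet, their intersection is reachable. If a list of distinct pickers leads to a set containing the serial outcome $B$, then the list extends to an ordering of $S$ with outcome $B$.

The first holds because each pick intersects the shortlist with a class. The second holds because a sequence of picks leading from $M$ to $Y$ leads from $X$ to $X\cap Y$ whenever $X\cap Y\neq\emptyset$ (compare Aziz, Brandt and Brill, 2013, Lemma 2).

## 3 The Building Blocks

Our first definition describes a mechanism from the point of view of one agent at a time.

**Definition 1.** A mechanism $\varphi$ is a *subjective random serial dictatorship* if, for every agent $i$ and profile $R$, there is a lottery over pairs $(\sigma,a)$, with $\sigma$ an ordering of $N$ and $a\in o(\sigma)$, such that

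1. $a$ is distributed according to $\varphi(R)$, and
2. the distribution of the list of agents preceding $i$ in $\sigma$ does not depend on $R_i$.

The next two definitions describe a single procedure for all agents. Let $I(B;R)$ be the set of agents who are indifferent on $B$.

**Definition 2.** A *shortlist rule* $q$ specifies the following for every set $B$ with $|B|\ge2$, every $S\subseteq N$, and all reports $R_S$ that are indifferent on $B$:

1. if $S\ne N$ and $|B|\ge3$, a lottery over $N\setminus S$, which determines who picks from $B$;
2. if $S\neq N$ and $|B|=2$, a *vote*, that is, a lottery over $B$ which depends only on how the agents in $N\setminus S$ rank the two alternatives and which follows them if they are unanimous;
3. if $S=N$, a *final lottery* over $B$.

At the profile $R$, the rule is applied to $B$ with $S=I(B;R)$. We write $q(B,B';R)$ for the resulting probability that the shortlist moves from $B$ to $B'\subsetneq B$.

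For example, the *uniform rule* makes all draws uniformly and lets a uniformly drawn agent in $N\setminus S$ decide each vote. Started at $M$, it yields RSD.

**Definition 3.** Fix $R_S$ with $S\neq\emptyset$. For $i\in S$, an *$i$-exchange* is a vector $e_{o(\sigma)}-e_{o(\sigma')}$, where $\sigma$ and $\sigma'$ are orderings of $S$ that agree up to and including $i$. A *trade* of $R_S$ is a real function on the serial outcomes of $R_S$ that lies in the linear span of the $i$-exchanges for every $i\in S$. We extend it by zero to all other sets. A *trade system* $z$ specifies a trade $z[R_S]$ for every nonempty $S$ and every $R_S$.

Each member can thus attribute the trade to a reordering of the agents who pick after her. In particular, a trade sums to zero within each of her classes, and it vanishes if some member has a strict order.

For an example, let $M=\{a,b,c,d\}$, and let four agents have two classes each, with top classes $\{a,b\}$, $\{c,d\}$, $\{a,c\}$ and $\{b,d\}$. Then $e_{\{a\}}-e_{\{b\}}-e_{\{c\}}+e_{\{d\}}$ is a trade. It leaves these four agents indifferent, but it may matter to a fifth.

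A pair $(q,z)$ assigns a *mass* to each nonempty set, recursively from larger to smaller sets:

$$
\mu(B;R)=\mathbf 1[B=M]+\sum_{\emptyset\ne S\subseteq N}z[R_S](B)+\sum_{T\supsetneq B}\mu(T;R)\,q(T,B;R).\tag{1}
$$

The pair *generates* the map $\Phi$ given by $\Phi_a(R)=\mu(\{a\};R)$. Without trades, $\mu(B;R)$ is the probability that $B$ occurs as a shortlist.

For $|T|\ge2$, the *flow* from $T$ into $C$ is
$$f(T,C;R)=\mu(T;R)\sum_{B\subseteq C}q(T,B;R).$$
For $|B|\ge3$ and $j\notin I(B;R)$, the *weight* $w_j(B;R)$ is $\mu(B;R)$ times the probability that $j$ is drawn at $B$.

**Condition 1.** The pair $(q,z)$ is *nonnegative* if all masses are nonnegative.

**Condition 2.** The pair $(q,z)$ is *monotonic* if the following holds whenever an agent in $I(B;R)$ switches to a report that is not indifferent on $B$. If $|B|\ge3$, no agent outside $I(B;R)$ gains weight at $B$. If $|B|=2$, the flow from $B$ into the alternative that she now ranks lower does not increase.

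Intuitively, an agent who is indifferent on $B$ releases decision power to the others, and she can only take power back by expressing a preference.

**Condition 3.** The pair $(q,z)$ is *covered* if, for every separation $(R,R')$ in which $i$ splits $K$ into $A$ above $C$,

$$
\sum_{\substack{T\subseteq K\\ T\text{ meets }A\text{ and }C}}\big[f(T,C;R)-f(T,C;R')\big]+\sum_{S\ni i}\ \sum_{B\subseteq C}z[R_S](B)\ \ge\ 0.\tag{2}
$$

Thus, the trades in which $i$ takes part may not remove more from $C$ than her indifference releases into $C$. This is separation responsiveness expressed in terms of $(q,z)$. Without trades, Condition 1 is automatic and Condition 3 follows from Condition 2 (Lemma 3).

## 4 Characterization Results

The following is our main result.

**Theorem 1.** *For a mechanism $\varphi$ on the full domain of weak preferences over $m\ge3$ alternatives, the following are equivalent.*

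*(i) $\varphi$ is strategyproof and ex post efficient.*

*(ii) $\varphi$ is a subjective random serial dictatorship.*

*(iii) $\varphi$ is generated by a nonnegative, monotonic and covered pair $(q,z)$.*

**Remark 1.** By (ii), every strategyproof and efficient mechanism selects only serial alternatives. Its support is therefore contained in that of RSD at every profile.

The lotteries in (ii) may have to differ across agents, as the next example illustrates.

**Example 1.** Let $n=4$, and let $d_\sigma$ be serial dictatorship with a fixed tie-breaking order. Define

$$
\varphi=\begin{cases}\tfrac12d_{1342}+\tfrac12d_{2431}&\text{if agents 1 and 2 have the same top class,}\\[2pt] \tfrac12d_{1342}+\tfrac12d_{2341}&\text{otherwise.}\end{cases}
$$

This formula verifies Definition 1 for agents 2, 3 and 4. For agent 1, note that the first line also equals $\frac12d_{1432}+\frac12d_{2341}$. Hence $\varphi$ is strategyproof and efficient.

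Suppose that $\varphi$ is a mixture of deterministic strategyproof mechanisms. Each component $g$ is efficient, so it has a dictator on strict profiles, who must be 1 or 2. By Lemma 4 below, $g$ always selects from the dictator's top class.

Let agents 3 and 4 report strict orders with $a$ and $b$ on top, respectively, and let the dictator report a fixed order $R^*$ with top class $\{a,b\}$. If the remaining agent reports a strict order with $c$ first and $a$ last, then $\varphi=\frac12e_a+\frac12e_c$, so $g$ selects $a$. By strategyproofness, $g$ then selects $a$ whatever this agent reports. Thus every component selects $a$ when both 1 and 2 report $R^*$. But there $\varphi_b=\frac12$, a contradiction.

The next two results show when trades occur.

**Corollary 1.** *If $n\le3$ or $m=3$, a mechanism is strategyproof and efficient if and only if it is generated without trades by a monotonic shortlist rule.*

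*Proof.* By Theorem 1 and Lemma 3, it suffices to show that all trades vanish. For $|S|\le2$, all exchanges are zero. For $|S|=3$, a nonzero $i$-exchange requires that $i$ picks first. The support of a trade therefore lies in the top class of every member. It is then at most one cell, so the trade is zero.

In general, a nonzero trade has two cells in its support, and some member puts them in different classes. Each of these classes contains at least two cells of the support. Hence $m\ge4$. ∎

**Proposition 1.** *For every trade system $z$ and all sufficiently small $\varepsilon>0$, the uniform rule and $\varepsilon z$ generate a strategyproof and efficient mechanism.*

Trades also disappear if the invariance axioms are imposed on single alternatives rather than on classes. Borrowing Gibbard's term, we call a map *localized* if no separation of a class $K$ changes its value at any alternative outside $K$. A shortlist rule is *contour-based* if its specification at $(B,R_S)$ depends on each $R_i$, $i\in S$, only through the class containing $B$ and the set of alternatives above that class.

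**Theorem 2.** *For $m\geq3$, a mechanism is strategyproof, efficient and localized if and only if it is generated without trades by a monotonic, contour-based shortlist rule.*

Now fix $N$ and consider a family of mechanisms, one for each finite set of at least three alternatives. The family is *anonymous* if permuting the agents' reports has no effect. It is *independent of duplicates* if adding an alternative $a'$ that every agent ties with $a$ leaves the probability of each cell of the profile unchanged, where $a'$ joins the cell of $a$.

**Corollary 2.** *RSD is strategyproof, efficient, localized, anonymous and independent of duplicates. Every family with these five properties gives each cell of each profile the same probability as RSD. In particular, it equals RSD whenever no two alternatives are tied by all agents.*

**Remark 2.** Basteck (2025) axiomatizes RSD for object assignment using pairwise responsiveness, the counterpart of localizedness in that model. In voting, independence of duplicates is needed as well. The other four properties also hold if RSD switches to a majority vote, with a fair coin for ties, as soon as exactly two alternatives remain.

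**Theorem 3.** *Let $m\geq3$, let $\varphi$ be strategyproof and efficient, and let $\psi$ be strategyproof. Suppose that $\psi(R)$ stochastically dominates $\varphi(R)$ at $R_i$ for all $R\in\mathcal R^N$ and all $i$. Then $\psi$ and $\varphi$ always give the same probability to every class of every agent, and they coincide whenever at least one agent reports a strict order.*

**Remark 3.** At some profiles, all agents strictly prefer another lottery to that of RSD (see Brandl, Brandt and Suksompong, 2016). By Theorem 3, no strategyproof mechanism realizes any such gain without a loss elsewhere. The situation differs in assignment with outside options, where RSD admits a strategyproof improvement (Erdil, 2014).

## Proof of Theorem 1

We first study the map generated by an arbitrary pair $(q,z)$ (Lemmas 1–3), which shows that (iii) implies (i). We then construct such a pair for a given strategyproof and efficient mechanism (Lemmas 4–8). Finally, we derive the equivalence of (i) and (ii) (Lemma 9).

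Let $p(B;R)\in\Delta(B)$ be the distribution of the final alternative when $q$ is run from the shortlist $B$. Since (1) is linear,

$$
\Phi(R)=p(M;R)+\sum_S\sum_B z[R_S](B)\,p(B;R).\tag{3}
$$

Trades sum to zero, so the coordinates of $\Phi(R)$ sum to one.

**Lemma 1.** *For any pair $(q,z)$, the following hold.*

*(a) If $|B|\ge2$ and $\mu(B;R)\ne0$, then $B$ is reachable for $R$. If $\Phi_a(R)\ne0$, then $a$ is serial at $R$.*

*(b) The mass $\mu(B;R)$ depends only on the set $I(B;R)$ and the reports of its members.*

*Proof.* (a) Mass is placed only on $M$ and on serial outcomes of coalitions, all of which are reachable. An alternative that wins a vote with positive probability is strictly preferred by some agent, so this move is also a pick. The only other moves are final lotteries. A reachable set on which all agents are indifferent is a serial outcome by (F1).

(b) The claim is trivial for singletons. For $|B|\ge2$, use downward induction in (1). Only coalitions $S\subseteq I(B;R)$ trade on $B$. For $T\supsetneq B$, we have $I(T;R)\subseteq I(B;R)$, and a move from $T$ to $B$ is a pick by a member of $I(B;R)$. ∎

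Call $C\subseteq M$ *closed for $i$ at $R$* if, for every $T$ reachable for $R_{-i}$, the set $\max(R_i,T)$ is contained in $C$ or disjoint from $C$. Every class of $R_i$ is closed.

**Lemma 2.** *For any pair $(q,z)$, if $C$ is closed for $i$ at $R$ and $L_i$ refines $R_i$, then $\Phi_C(R)=\Phi_C(L_i,R_{-i})$. In particular, $\Phi$ is invariant.*

*Proof.* Let $\hat R=(L_i,R_{-i})$. We show by induction on $|B|$ that $p_C(B;R)=p_C(B;\hat R)$ for every $B$ reachable for $R_{-i}$.

If $R_i$ is indifferent on $B$, then $B=\max(R_i,B)$ lies inside or outside $C$, and the claim holds. Otherwise, the same specification of $q$ applies to $B$ at both profiles. A vote has the same result at both. A pick by $j\ne i$ leads to the same smaller set, which is reachable for $R_{-i}$. A pick by $i$ leads at both profiles to a subset of $\max(R_i,B)$, which lies inside or outside $C$. This completes the induction.

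In (3), the first term and the trades with $i\notin S$ therefore contribute equally to $C$ at $R$ and $\hat R$. Trades with $i\in S$ vanish at $\hat R$. At $R$, they are combinations of $i$-exchanges. The two outcomes of an $i$-exchange lie in a common set $\max(R_i,T)$ with $T$ reachable for $R_{-i}$, so the exchange contributes zero to $C$. ∎

**Lemma 3.** *For any pair $(q,z)$ and any separation, the left side of (2) equals $\Phi_C(R)-\Phi_C(R')$. A monotonic shortlist rule without trades is nonnegative and covered.*

*Proof.* Sum (1) over all nonempty $B\subseteq C$. The mass of each $T\subseteq C$ with $|T|\ge2$ cancels against its outflow, which leaves

$$
\Phi_C(R)=\sum_S\sum_{B\subseteq C}z[R_S](B)+\sum_{T\not\subseteq C,\ T\cap C\neq\emptyset}f(T,C;R).
$$

Subtract the same identity for $R'$. Trades with $i\notin S$ cancel. Trades with $i\in S$ contribute zero at $R'$, where $C$ is a class of $i$.

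If $T$ meets $C$ and $T\not\subseteq K$, then $i$ is indifferent on $T$ at neither profile. By Lemma 1(b), the mass of $T$ is the same at both, and so is the specification of $q$. If $T$ is a pair, $i$ votes in the same way at both. Otherwise, her pick lies in $C$, at either profile, exactly if $T$ contains nothing from $A$ and nothing above $K$. Hence these flows cancel. The remaining terms are those in (2).

Without trades, all masses are probabilities. Let $T\subseteq K$ meet $A$ and $C$. Agent $i$ is indifferent on $T$ at $R$ but not at $R'$, where her own pick lies in $A$. Monotonicity thus gives $f(T,C;R')\le f(T,C;R)$, and (2) follows. ∎

A mechanism satisfying (iii) is efficient by Lemma 1(a). It is strategyproof by Lemmas 2 and 3 and the decomposition theorem. Hence (iii) implies (i), and we turn to the converse.

**Lemma 4.** *If $\varphi$ is strategyproof, then for each agent $i$, the lottery $\varphi(R)$ is a convex combination of the lotteries $\varphi(L_i,R_{-i})$, where $L_i$ ranges over the refinements of $R_i$.*

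*Proof.* Given $u\in\mathbb R^M$, let $L_i$ order each class of $R_i$ by decreasing $u$. By invariance, $\varphi(L_i,R_{-i})$ and $\varphi(R)$ give the same probability to each class. By strategyproofness at $L_i$, the former gives weakly more to each initial segment of each class. Hence $\langle u,\varphi(L_i,R_{-i})\rangle\ge\langle u,\varphi(R)\rangle$. No hyperplane can therefore strictly separate $\varphi(R)$ from the convex hull. ∎

From now on, $(R_S,L)$ denotes a profile in which the agents outside $S$, the *outsiders*, report strict orders $L$.

**Lemma 5.** *Let $D$ be a difference of two invariant maps, and fix $R_S$. Suppose that for all $L$, the vector $D(R_S,L)$ sums to zero on every class of every member of $S$. Then, for each cell $B$ of $R_S$, the sum $D_B(R_S,L)$ does not depend on $L$, and $D(R_S,L)|_B$ depends on $L$ only through the outsiders' rankings of $B$.*

*Proof.* Let an outsider swap two adjacent alternatives $a$ and $b$. Both of her orders refine the order that ties only $a$ and $b$, so $D$ changes by some $t(e_a-e_b)$. If $a$ and $b$ lie in different cells, some member of $S$ has a class containing $a$ but not $b$, and therefore $t=0$.

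Thus no swap changes $D_B$, and only swaps within $B$ can change $D|_B$. Two strict orders that agree on $B$ are connected by adjacent swaps none of which is within $B$. ∎

For $|B|\ge2$, a *test profile for $B$* is a profile in which every agent either is indifferent on $B$ or reports a strict order with $B$ at the bottom. At a test profile, every move from $B$ leads to a singleton.

**Lemma 6.** *If $\varphi$ is strategyproof and efficient, there is a shortlist rule $q$ such that, for every $B$ with $|B|\geq2$ and every test profile $R$ for $B$,*

$$
\varphi_b(R)=\varphi_B(R)\,q(B,\{b\};R)\qquad\text{for all }b\in B.\tag{4}
$$

*Proof.* Fix $B$ and reports $R_S$ that are indifferent on $B$, and consider the test profiles $(R_S,L)$. By invariance, adjacent swaps within $M\setminus B$ do not change $\varphi|_B$, and adjacent swaps within $B$ do not change $\varphi_B$. So $\varphi_B$ is constant on these profiles. If it is zero, let $q$ agree with the uniform rule at $(B,R_S)$.

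Otherwise, consider $\varphi|_B/\varphi_B$. If $S=N$, take it as the final lottery. If $S\ne N$, it is a mechanism for the outsiders on the strict orders over $B$. It inherits strategyproofness, and it inherits efficiency because the members of $S$ are indifferent on $B$. For $|B|=2$, it is thus a vote. For $|B|\ge3$, Gibbard's theorem provides the lottery over $N\setminus S$. This lottery is unique, since the probability of drawing $j$ is that of an alternative which only $j$ ranks first in $B$. ∎

The next lemma is the central step.

**Lemma 7.** *Let $\varphi$ and $q$ be as in Lemma 6. There is a trade system $z$ such that $(q,z)$ generates $\varphi$. Moreover, $\mu(B;R)=\varphi_B(R)$ whenever $R$ is a test profile for $B$ and $B$ is a cell of $R_{I(B;R)}$.*

*Proof.* We define the trades by induction on the size $k$ of the coalition. Let $\Phi^k$ be generated by $q$ and the trades of coalitions with at most $k$ members. We show that $\Phi^k=\varphi$, and that the claim about masses holds, at all profiles with at most $k$ non-strict reports. Trades of larger coalitions vanish at these profiles, so later steps do not affect them.

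A strict profile is a test profile for $M$, so the case $k=0$ follows from (4).

Let $k\ge1$. Coalitions with a strict member receive the zero trade. Fix $S$ with $|S|=k$ and non-strict reports $R_S$, write $R=(R_S,L)$, and put $D=\varphi-\Phi^{k-1}$.

*Step 1: definition of $z[R_S]$.* Let $C$ be closed for some $i\in S$ at $R$. For every refinement $L_i$ of $R_i$, the induction hypothesis and Lemma 2 give
$$\varphi_C(L_i,R_{-i})=\Phi^{k-1}_C(L_i,R_{-i})=\Phi^{k-1}_C(R).$$
By Lemma 4, $\varphi_C(R)$ has the same value, so

$$
D_C(R)=0.\tag{5}
$$

Since classes are closed, Lemma 5 applies. For each cell $B$ of $R_S$, we may thus define $z[R_S](B)=D_B(R_S,L)$, independently of $L$.

*Step 2: $z[R_S]$ is supported on serial outcomes.* Let the cell $B$ not be a serial outcome of $R_S$, let $a\in B$, and let all outsiders rank $B$ at the bottom. Take an inclusion-minimal set $T\supseteq B$ that is reachable for $R_S$. By (F1), $T\ne B$, so some $i\in S$ is not indifferent on $T$.

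Every agent who is not indifferent on $T$ strictly prefers some element of $T$ to $a$. For members of $S$, this follows from the minimality of $T$. For outsiders, it holds because $B$ is at the bottom.

Now consider any ordering of $N$. As long as all pickers are indifferent on $T$, the shortlist contains all of $T$ or none of it. After the first other agent has picked, it does not contain $a$. Hence $a$ is not serial at $R$, and the same argument applies when $R_i$ is replaced by any refinement $L_i$.

Lemma 1(a) gives $\Phi^{k-1}_a(R)=0$ and $\varphi_a(L_i,R_{-i})=\Phi_a^{k-1}(L_i,R_{-i})=0$. By Lemma 4, $\varphi_a(R)=0$. Therefore $z[R_S](B)=0$.

*Step 3: $z[R_S]$ is a trade.* Fix $i\in S$, and let $\mathcal X$ consist of the sets $\max(R_i,T)$ with $T$ reachable for $R_{S\setminus\{i\}}$. Every serial outcome of $R_S$ lies in a member of $\mathcal X$. Join two serial outcomes by an edge if they lie in a common member. By (F2), the difference of their unit vectors is then an $i$-exchange. It therefore suffices to show that $z[R_S]$ sums to zero on each connected component $\Gamma$ of this graph.

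Let $C$ be the union of those $X\in\mathcal X$ that contain an outcome from $\Gamma$. It is a union of cells, and the serial outcomes it contains are exactly those in $\Gamma$. If $X'\in\mathcal X$ meets one of these sets $X$, then $X\cap X'$ is reachable by (F2). It thus contains a serial outcome, which belongs to $\Gamma$, and so $X'\subseteq C$.

Since the outsiders are strict, every set reachable for $R_{-i}$ is a singleton or is reachable for $R_{S\setminus\{i\}}$. Hence $C$ is closed for $i$ at $R$. Step 2 and (5) give $\sum_{B\in\Gamma}z[R_S](B)=D_C(R)=0$.

*Step 4: $\Phi^k(R)=\varphi(R)$.* Carry out Steps 1–3 for all coalitions of size $k$ and all their non-strict reports. At $R$, only $S$ among these coalitions can have a nonzero trade. By (3) and Step 1, $\varphi(R)-\Phi^k(R)$ sums to zero on every cell of $R_S$. This settles the singleton cells.

Let $B$ be a cell with $|B|\ge2$. By Lemma 5, applied to $\varphi-\Phi^k$, we may assume that $R$ is a test profile for $B$. We claim that a singleton in $B$ receives mass only from $B$ itself.

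Nonzero trades at $R$ belong to subsets of $S$, so they place mass only on unions of cells of $R_S$. Suppose that $T\neq B$ meets $B$, has at least two elements, and has nonzero mass. By Lemma 1(a), it is reachable for $R$, and hence for $R_S$. So $T$ is a union of several cells, $T\supsetneq B$, and the move from $T$ is a pick. A member of $S$ picks a union of cells, and an outsider picks an alternative outside $B$. This proves the claim.

Consequently, $\Phi^k_b(R)=\mu(B;R)\,q(B,\{b\};R)$ for all $b\in B$. Summing over $b$ gives $\mu(B;R)=\Phi^k_B(R)=\varphi_B(R)$. By (4), $\Phi^k(R)|_B=\varphi(R)|_B$. ∎

**Lemma 8.** *The pair $(q,z)$ from Lemma 7 is nonnegative, monotonic and covered.*

*Proof.* It is covered by Lemma 3 and the decomposition theorem.

The masses of singletons are the probabilities under $\varphi$. For $|B|\ge2$, Lemma 1(b) allows us to evaluate $\mu(B;R)$ at a test profile with the same $R_S$, where $S=I(B;R)$. If $B$ is a cell of $R_S$, the mass equals $\varphi_B\ge0$. If not, the mass is zero by Lemma 1(a) and (F1). This proves nonnegativity.

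If $B$ is not a cell and $S\ne N$, then $\varphi_B=0$ at the test profile as well, because an alternative outside $B$ but in the same cell Pareto dominates all of $B$. Together with (4), we obtain

$$
f(B,\{b\};R)=\varphi_b(R)\tag{6}
$$

for all $b\in B$ and every test profile $R$ for $B$ with $I(B;R)\ne N$.

For monotonicity, let $i\in S=I(B;R)$ switch to a report that is not indifferent on $B$. If $S=N$, there are no weights to compare, and for a pair, the flow into her lower alternative becomes zero by unanimity. So let $S\ne N$. Choose $b\in B$ and strict orders $L$ with $B$ at the bottom as follows.

- If $|B|\ge3$ and $j\notin S$ is the agent whose weight we compare, let $j$ be the only outsider who ranks $b$ first within $B$.
- If $|B|=2$, let $b$ be the alternative that $i$ now ranks lower, and let the outsiders keep their rankings of $B$.

Let $L_i$ have $B$ at the bottom and $b$ last. By Lemma 1(b) and (6), the quantity in Condition 2 equals $\varphi_b(R_S,L)$ before the switch and $\varphi_b(R_{S\setminus\{i\}},L_i,L)$ after it. By strategyproofness at $L_i$, the latter is at most the former. ∎

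This shows that (i) implies (iii).

**Lemma 9.** *Statements (i) and (ii) are equivalent.*

*Proof.* Assume (ii). Only serial alternatives are selected, so $\varphi$ is efficient. Fix $i$ and $R_{-i}$. The distribution of the shortlist $T$ left by the predecessors of $i$ does not depend on her report. Every report yields an element of $T$, and the truthful report yields a best one. Hence $\varphi$ is strategyproof.

Now assume (i), take $(q,z)$ from Lemma 7, and fix $i$ and $R_{-i}$. We define numbers $\omega(T)$ using strict reports $L_i$.

- For $|T|\ge3$, let $\omega(T)=w_i(T;L_i,R_{-i})$.
- For $T=\{a,b\}$, let $\omega(T)$ be the increase in the flow from $T$ into $\{a\}$ when $i$ ranks $a$ above $b$ rather than below it.

By Lemma 1(b), the mass of $T$ is the same for all strict reports of $i$. So these numbers are well defined, and the second is symmetric in $a$ and $b$.

Consider (1) for $B=\{a\}$ at $(L_i,R_{-i})$. Trades involving $i$ vanish. The other trades, and the flows due to picks by other agents from sets of size at least three, do not depend on $L_i$. Collecting all constant terms in a number $\omega(\{a\})$, we obtain

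$$
\varphi_a(L_i,R_{-i})=\sum_{T:\ \max(L_i,T)=\{a\}}\omega(T).\tag{7}
$$

If $L_i$ ranks $a$ last, (7) reads $\omega(\{a\})=\varphi_a(L_i,R_{-i})\ge0$. Raising $a$ from last place past $b$ increases $\varphi_a$ by $\omega(\{a,b\})$, which is thus nonnegative by strategyproofness. The remaining values are nonnegative by Lemma 8. Summing (7) over $a$ shows that $\omega$ is a lottery over sets.

Every $T$ with $\omega(T)>0$ is reachable for $R_{-i}$. For $|T|\ge2$, this follows from Lemma 1(a), since a pick according to $L_i$ leaves a singleton. If $T=\{a\}$, then $a$ is serial even when $i$ ranks it last, so the shortlist must be $\{a\}$ before she picks. For each such $T$, fix a list $h_T$ of distinct agents other than $i$ whose picks lead to $T$.

Finally, let $R_i$ be arbitrary. Draw $T$ from $\omega$. Independently, draw a refinement $L_i$ of $R_i$ with the coefficients from Lemma 4, and let $a$ be the best element of $T$ under $L_i$. By (7), $a$ is distributed according to $\varphi(R)$. It lies in $\max(R_i,T)$, and it is serial at $R$ by Lemma 1(a). By (F1) and (F2), the list $(h_T,i)$ extends to an ordering $\sigma$ with $a\in o(\sigma)$. The distribution of $h_T$ does not depend on $R_i$, as required. ∎

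This completes the proof of Theorem 1.

## Proofs of the Remaining Results

*Proof of Proposition 1.* The generated map $\Phi^\varepsilon$ is affine in $\varepsilon$ and equals RSD at $\varepsilon=0$. It is supported on serial alternatives, all of which have positive probability under RSD. For small $\varepsilon$, it is therefore an efficient mechanism, and it is invariant by Lemma 2. It remains to verify $\Phi^\varepsilon_C(R')\le\Phi^\varepsilon_C(R)$ for each of the finitely many separations.

Call a set $X=\max(R_i,Y)$, with $Y$ reachable for $R_{-i}$, *critical* if it meets $A$ and contains an alternative of $C$ that is serial at $R$.

Suppose that a critical set exists. By (F2), some ordering in which $i$ picks from $Y$ gives $C$ positive probability at $R$. The same ordering gives $C$ probability zero at $R'$. No ordering gives $C$ more at $R'$ than at $R$, since serial dictatorship with a uniform final lottery is strategyproof. So the inequality is strict for RSD, and it persists for small $\varepsilon$.

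Suppose that no critical set exists. We show that every term in (2) vanishes, which suffices by Lemma 3. An $i$-exchange with exactly one of its outcomes contained in $C$ would exhibit a critical set, so the trade terms vanish.

Next, let $T\subseteq K$ meet $A$ and $C$ and have a nonzero flow into $C$ at $R$ or at $R'$. Then $T$ is reachable for $R$, because at $R'$ it can only be reached without a pick by $i$. So $T$ lies in a set $\max(R_i,Y)$ with $Y$ reachable for $R_{-i}$. The move into $C$ is a final lottery at $R$ or coincides with a pick by another agent. In both cases, $T\cap C$ contains an alternative that is serial at $R$. This again exhibits a critical set, a contradiction. ∎

*Proof of Theorem 2.* Call the class of $a$ and the set of alternatives above it the *contours* of $a$ in an order. Any two orders with the same contours of $a$ arise from a common order by separations of other classes. So a map is localized exactly if its value at each $a$ depends only on the agents' contours of $a$.

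Let $q$ be contour-based. For sets $T\supsetneq B\ni a$, the contours of $a$ determine who is indifferent on $T$, which specification of $q$ applies, who would pick $B$ from $T$, and how the agents vote if $T$ is a pair. They therefore determine $q(T,B;R)$. Without trades, the probability of $a$ is a sum of products of such numbers, so the generated mechanism is localized. If $q$ is also monotonic, the mechanism is strategyproof and efficient by Lemma 3 and Theorem 1.

Conversely, let $\varphi$ have the three properties, and take $(q,z)$ from Lemmas 6 and 7. The specification of $q$ at $(B,R_S)$ is read off from $\varphi|_B$, so $q$ is contour-based. Hence the map $\Phi^0$ generated without trades is localized, and so is $D=\varphi-\Phi^0$.

Suppose inductively that all coalitions with fewer than $k$ members have zero trades. Then $D$ vanishes at all profiles with fewer than $k$ non-strict reports. Let $R_S$ consist of $k$ non-strict reports, and let $B=\bigcap_{i\in S}K_i$ be a cell, where $K_i$ is a class of $R_i$. By construction, $z[R_S](B)=D_B(R_S,L)$.

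Let every $i\in S$ break all ties outside $K_i$. This does not change $D_B$. At the new profile, invariance and the induction hypothesis imply that $D$ sums to zero on every class of every $i\in S$. In particular, $D_a=0$ for all $a\notin K_i$. So $D$ vanishes outside $B$. Its coordinates sum to zero, and therefore $D_B=0$. Thus all trades vanish, and $q$ is monotonic by Lemma 8. ∎

*Proof of Corollary 2.* RSD satisfies Definition 1, and it is localized because the uniform rule is contour-based. Anonymity and independence of duplicates are immediate from its definition.

Conversely, by the preceding proof, each mechanism in the family is generated without trades by the rule from Lemma 6. By anonymity, the lottery over $N\setminus S$ in that rule is uniform whenever $|B|\ge3$ and $S\neq N$.

Given a profile, duplicate every alternative. Every reachable set on which some agent is not indifferent now has at least four elements, so no vote occurs. The rule therefore acts like the uniform rule until it reaches a cell, and the cell probabilities are those of RSD. Independence of duplicates transfers this equality to the original profile. ∎

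*Proof of Theorem 3.* Let $D=\psi-\varphi$. We show by induction on $k<n$ that $D$ vanishes at every profile $(R_S,L)$ with exactly $k=|S|$ non-strict reports. By invariance and the induction hypothesis, the assumption of Lemma 5 holds. For $k=0$, it is vacuous.

Let $B$ be a cell of $R_S$. If some outsider ranks $B$ at the top, stochastic dominance gives $D_B\ge0$. If she ranks $B$ at the bottom, it gives $D_B\le0$. By Lemma 5, $D_B=0$ for all $L$.

For $|B|\ge2$, Lemma 5 allows us to evaluate $D|_B$ at a test profile for $B$. If $b$ is some outsider's favorite in $B$, then $(M\setminus B)\cup\{b\}$ is one of her upper contour sets. Since $D_{M\setminus B}=0$, we get $D_b\ge0$. For every other $b\in B$, equation (4) gives $\varphi_b=0$, so again $D_b\ge0$. As $D_B=0$, it follows that $D|_B=0$. This completes the induction.

Finally, for any profile $R$, any class $K$ of any $R_i$, and any refinement $L_i$, invariance gives $D_K(R)=D_K(L_i,R_{-i})=0$. ∎
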